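# A Sharp Computational Threshold for Permutation Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation synchronization asks for $n$ permutations of $d$ objects, given Gaussian measurements of a fraction $p$ of their pairwise ratios. Known efficient methods attain the minimax rate only when $np/\sigma^2$ is much larger than $d$. We locate the computational threshold with its exact constant, for $d$ up to a small power of $n$. The threshold is $np\theta=1$, where $\theta$ is the posterior overlap of a single measurement. Over a wide range of parameters it reads $np(e^{1/\sigma^2}-1)=d$, which allows $np/\sigma^2$ to be polynomially smaller than $d$. Above the threshold, a polynomial-time algorithm attains the minimax error exponent. Below it, no sum of arbitrary functions of $n^{c}$ views does noticeably better than a constant guess, although exhaustive search can succeed far below it. The lower bound combines an expansion of the posterior mean in the missingness pattern with Fourier estimates for Gaussian planted matching.

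## 1 Introduction

When the same $d$ keypoints appear in $n$ images, or *views*, pairwise matchings must be reconciled into one labeling. Spectral methods are the standard tool for this task [19, 17]. Nguyen and Zhang [18] proved that a spectral method with a well-chosen anchor is minimax optimal if $d$ grows slowly. Since $d$ is often large, two questions remain. How much noise can an efficient method tolerate as $d$ grows? Is the minimax rate attainable all the way to that limit? This paper answers both.

**Problem Formulation.** We use the model of [18]. Let $\Pi_d$ be the group of $d\times d$ permutation matrices, $d\ge2$, and let $Z_1^*,\dots,Z_n^*\in\Pi_d$. For $j<k$ we observe $A_{jk}\sim\mathrm{Bernoulli}(p)$ and
$$X_{jk}=A_{jk}\big(Z_j^*Z_k^{*\top}+\sigma W_{jk}\big),\qquad X_{kj}=X_{jk}^\top .$$
Here $W_{jk}$ has standard normal entries, all variables are independent, and $p,\sigma$ are known. The loss, and the exponent that will govern it, are
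$$\ell(\hat Z,Z^*)=\min_{P\in\Pi_d}\frac1n\sum_{j}\mathbb I\{\hat Z_j\ne Z_j^*P\},\qquad \mathcal I=np\big(1-e^{-1/(2\sigma^2)}\big).$$

**Beyond Spectral Methods.** Gao and Zhang [8] found the minimax rate for $p=1$. The spectral method of [18] has risk at most $\exp(-(1-o(1))np/(2\sigma^2))+n^{-8}$ when
$$np\gg \sigma^2d^3+d^2\log n+\log^3n .$$
Both analyses need $np/\sigma^2\gg d$, and both methods work with the raw blocks. We first denoise each block. Let $J$ be the all-ones matrix, and define
$$\nu_x(g)\propto e^{\langle x,g\rangle/\sigma^2}\quad(g\in\Pi_d),\qquad M(x)=\sum_g\nu_x(g)\,g-\frac Jd,\qquad \theta=\frac{\mathbb E\|M(I+\sigma W)\|_F^2}{d-1}.$$
Thus $\nu_x$ is the posterior of a uniform permutation given one block, and $\theta=\theta(d,\sigma)$ is the fraction of variance that the block explains.

**Computational Threshold.** For lower bounds, let the $Z_j^*$ be independent and uniform, and put $\Xi=Z_1^*Z_2^{*\top}-J/d$. Let $\mathcal F_D$ consist of all sums of square-integrable $\mathbb R^{d\times d}$-valued functions, each depending only on the data among some $D$ views. This class contains all polynomials of degree $D/2$ in the data, even after arbitrary processing of each block. Define
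$$\mathrm{Corr}_D^2=\sup_{F\in\mathcal F_D}\frac{(\mathbb E\langle F,\Xi\rangle)^2}{(d-1)\,\mathbb E\|F\|_F^2}.$$
The best mean squared error in $\mathcal F_D$ is $1-\mathrm{Corr}_D^2$ times that of the estimator $0$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Assume $d\to\infty$, $d\le n^c$, $np/\log d\to\infty$ and $\sigma^{-2}\le(2-\varepsilon)\log d$.*

*(a) If $np\theta\ge1+\varepsilon$, a randomized polynomial-time estimator satisfies, for every $Z^*$,*
$$\mathbb E\ell(\hat Z,Z^*)\le e^{-(1-o(1))\mathcal I}+n^{-8}.$$

*(b) If $np\theta\le1-\varepsilon$, then $\mathrm{Corr}^2_{D}=O(1/n)$ for all $D\le n^c$.*

The exponent $\mathcal I$ is minimax optimal (Proposition 3). If $\mathcal I\ge(1+\varepsilon)\log n$, part (a) gives exact recovery, so performance jumps from trivial to perfect. The condition on $\sigma$ keeps us below the level $\sigma^{-2}=2\log d$, at which one block already determines almost all of its own permutation [5]. Proposition 1 evaluates $\theta$ and gives the critical noise level in closed form:

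| Expected degree | Critical value of $\sigma^{-2}$ |
|---|---|
| $np\ge d^{1/3+\delta}$ | $(1+o(1))\log\big(1+d/(np)\big)$ |
| $np=d^{\alpha}$, $0<\alpha\le 1/3$ | $\big(2(\sqrt{1+\alpha}-\sqrt\alpha)^2+o(1)\big)\log d$ |

For example, if $np=\sqrt d$, the minimax exponent is attainable while $np/(\sigma^2d)=d^{-1/2+o(1)}$.

Part (b) is an unconditional theorem about $\mathcal F_D$. Like every low-degree bound, it is evidence of hardness for general algorithms and not a proof of it. We have not optimized $c$.

**Related Literature.** The condition $np\theta>1$ is of Kesten–Stigum type. The closest results are those of Sohn and Wein [22] and Chin, Mossel, Sohn and Wein [4]. Building on [21], they prove sharp low-degree estimation thresholds for block models with independent labels from a polynomially large set. Here each view has $d!$ possible labels, estimators may apply arbitrary functions to whole blocks, and the upper bound reaches the minimax exponent.

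Even, Giraud and Verzelen [6] treat permutation priors in a feature matching model, up to polylogarithmic factors. Kunisky [13] proves sharp testing bounds against low coordinate degree functions for fixed finite groups. Li [15] proves a conditional estimation bound at the spectral threshold for $O(d)$ synchronization with $d=n^{o(1)}$. For permutation-valued corruptions, Huroyan and Lerman [11] analyze projected power iterations when the squared signal-to-noise ratio is much larger than $d$.

Our algorithm adapts several known ideas. These are nonlinear preprocessing [20], self-avoiding walks computed by color coding [10, 2], matrix products along paths [1], leave-one-out refinement [7], and the use of clustered rows to obtain an anchor [18]. The lower bound uses the duality of [21, 22]. Its new ingredients are an explicit dual certificate made of exact posterior means, and Theorem 4.

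**Notation.** Put $H=I-J/d$ and $v=e^{1/\sigma^2}-1$. We write $(d)_k$ for the falling factorial, $\mathrm{fix}(g)$ for the number of fixed points, and $\|\cdot\|$ for the Euclidean or operator norm. An irreducible representation $\rho$ of $\Pi_d$ is taken real orthogonal, with dimension $d_\rho$ and character $\chi_\rho$. If its partition is $\lambda$, its *level* is $d-\lambda_1$. The only one of level one is the standard representation, on the range of $H$. Constants may depend on $\varepsilon$.

## 2 A Denoised Path Algorithm

Fix an integer $m$ with $(1-3/m)(1+\varepsilon)\ge1+\varepsilon/2$, and put
$$q=p\theta,\qquad h=\Big\lceil\frac{\log n}{\log(1+\varepsilon/2)}\Big\rceil,\qquad C_1=3+(1+2/\varepsilon)^2 .$$
Let $Y_{jk}=A_{jk}M(X_{jk})$. Paths are directed and self-avoiding, and $Y_\gamma$ is the ordered product of the $Y_{jk}$ along $\gamma$.

**Algorithm 1 (initialization on a set $\mathcal V$ of $n-1$ views).** Split $\mathcal V$ into groups $G_1,\dots,G_m$ of nearly equal size. For each $s=2,\dots,m$, run steps 1–3 with $G=G_1\cup G_s$, $\mathcal C=\mathcal V\setminus G$ and $N=|\mathcal C|$.

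1. For $i,k\in\mathcal C$, compute $B_{ik}=N^{1-h}q^{-h}\sum_\gamma Y_\gamma$, summing over paths of length $h$ from $i$ to $k$ in $\mathcal C$. Obtain $\tilde B_{ik}$ by zeroing every column of norm above $100C_1$.
2. For $j\in G$ and $k\in\mathcal C$, compute $T_{jk}=(Np)^{-1}\sum_{i\in\mathcal C}X_{ji}\tilde B_{ik}$. Let $t_{ja}\in(\mathbb R^d)^{\mathcal C}$ list the $a$th rows of these matrices. Use the norm $\|t\|_*=N^{-1}\sum_k\|t_k\|_\infty$, and define
$$\delta(j,j')=\min_{\pi}\max_a\|t_{ja}-t_{j',\pi(a)}\|_*,$$
where $\pi$ ranges over permutations of $[d]$.
3. Choose an anchor $j_0\in G$ with $\delta(j,j_0)\le0.1$ for more than half of all $j\in G$. If there is none, choose arbitrarily. Let $\tilde Z_{j,s}$ have ones at $(a,\pi(a))$, where $\pi$ attains $\delta(j,j_0)$.
4. Multiply the estimates of run $s$ on the right by the most frequent value of $\tilde Z_{j,s}^\top\tilde Z_{j,2}$ over $j\in G_1$. Output them on $G_s$, and use run 2 on $G_1$.

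**Algorithm 2 (refinement).** For each $j\in[n]$:

1. Run Algorithm 1 on $[n]\setminus\{j\}$, with output $\tilde Z^{(j)}$.
2. Compute $\bar Z_j=\arg\max_{P\in\Pi_d}\langle P,\sum_{k\ne j}X_{jk}\tilde Z_k^{(j)}\rangle$.
3. Let $\hat Z_j$ be $\bar Z_j$ times the most frequent value of $\tilde Z_k^{(j)\top}\tilde Z_k^{(1)}$ over $k\ne1,j$.

### 2.1 Intuition

If every $Z_j^*=I$, then $\mathbb EY_{jk}=\mathbb EY_{jk}Y_{jk}^\top=qH$. So $Y_{jk}$ behaves like the indicator of an edge in percolation with parameter $q$, whatever the dimension. When $nq>1$, the path sum has bounded relative variance.

This variance does not vanish, so a single $B_{ik}$ is a poor anchor. Step 2 uses fresh blocks to average over the starting point $i$. The vectors $t_{ja}$ then gather around $d$ separated centers, and step 3 finds a view that represents all of them.

### 2.2 Location of the Threshold

**Proposition 1.** *(a) If $\max(d,\sigma)\to\infty$ and $\sigma^{-2}\le(2/3-\varepsilon)\log d$, then*
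$$\theta=(1+o(1))\frac{e^{1/\sigma^2}-1}{d-1}.$$
*(b) If $d\to\infty$ and $\sigma^{-2}/\log d\to\beta\in[2/3,2)$, then $\theta=d^{-(2-\beta)^2/(8\beta)+o(1)}$.*

Since $\theta$ decreases in $\sigma$, solving $np\theta=1$ gives the table in Section 1.

## 3 Theoretical Guarantees

The algorithms are equivariant under relabeling within views, and our analysis allows any tie-breaking. When analyzing them we therefore take $Z_j^*=I$ for all $j$. They need only the following conditions, under which $d$ may also be fixed or larger than $n$:
$$np\theta\ge1+\varepsilon,\qquad \mathcal I/\log d\to\infty,\qquad d\le n^{O(1)}.\tag{1}$$

### 3.1 Accuracy of the Initialization

**Proposition 2.** *Under (1) there is a sequence $\eta\to0$ such that, with probability at least $1-n^{-10}$, Algorithm 1 outputs $Z_k^*Q$ for one $Q\in\Pi_d$ and all but $\eta n$ views $k$.*

### 3.2 Statistical Optimality

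**Theorem 2.** *Under (1), Algorithm 2 satisfies $\mathbb E\ell(\hat Z,Z^*)\le e^{-(1-o(1))\mathcal I}+n^{-8}$.*

For $np\gg\log n$ this is the same risk bound as in [18]. Indeed, $\mathcal I\sim np/(2\sigma^2)$ if $\sigma\to\infty$, and $n^{-8}$ dominates both bounds if $\sigma$ is bounded.

**Proposition 3.** *(a) If $\mathcal I\to\infty$ and $\mathcal I=o(n)$, then $\inf_{\hat Z}\sup_{Z^*}\mathbb E\ell(\hat Z,Z^*)\ge e^{-(1+o(1))\mathcal I}$.*

*(b) For all parameters, the maximum likelihood estimator $\check Z\in\mathbb R^{nd\times d}$ satisfies*
$$\frac{\mathbb E\|\check Z\check Z^\top-Z^*Z^{*\top}\|_F^2}{n^2d}\le C\sqrt{\frac{1+\sigma^2\log d}{np}}.$$

For large $\sigma$, exhaustive search thus needs only $np/\sigma^2\gg\log d$, while the threshold of Theorem 1 lies at $np/\sigma^2\sim d$.

### 3.3 Computational Lower Bound

**Theorem 3.** *For $\varepsilon\in(0,1)$ there are $c,C>0$ such that the following hold.*

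*(a) If $np\ge C$, $\max(d,D)\le n^c$, $\sigma^{-2}\le(2-\varepsilon)\log d$ and $np\theta\le1-\varepsilon$, then $\mathrm{Corr}_D^2\le C/n$.*

*(b) If $np\theta\ge1+\varepsilon$, $n\ge C$ and $D\ge C\log n$, then $\mathrm{Corr}_D^2\ge c$.*

Some upper bound on $d$ is necessary in (a). Take $p=1$, $d=n^3$ and $\sigma^{-2}=\frac12\log d$. Then $np\theta\to0$, but Proposition 3(b), applied to a large constant number of views, gives correlation close to one.

### 3.4 Fourier Decomposition of the Posterior

Every representation of $\Pi_d$ could carry information along paths. To prove Theorem 3 we must show that the standard one carries the most, and that the total over the others is controlled by a power of $d$ in place of $d!$. Let $X_\circ=I+\sigma W$, draw $\pi\sim\nu_{X_\circ}$, and put $\theta_\rho=\mathbb E\chi_\rho(\pi)/d_\rho$.

**Theorem 4.** *For $\varepsilon\in(0,1)$ there are $a,\theta_0>0$ such that, if $\sigma^{-2}\le(2-\varepsilon)\log d$ and $\theta\le\theta_0$, every nontrivial irreducible $\rho$ satisfies*
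$$0\le\theta_\rho\le\theta^{\max\{1,\ a\log d_\rho/\log d\}}.$$

### 3.5 Approximate Computation

We count arithmetic operations on reals. The assignment and bottleneck matching problems above take polynomial time. Three other quantities must be approximated.

*Posterior means.* Replace $M(X_{jk})+J/d$ by the average of $n^2$ samples from $\nu_{X_{jk}}$. A sample can be drawn row by row from ratios of nonnegative permanents. These have a fully polynomial randomized approximation scheme [12], so total variation error $n^{-20}$ per sample costs polynomial time. We may therefore treat the samples as exact. Averaging preserves $\mathbb EY_{jk}$ and adds at most $pn^{-2}H\preceq(q/n)H$ to its second moments.

*The number $\theta$.* Since $\theta\ge1/n$, simulation estimates it to relative error $1/n$.

*Path sums.* Color the views at random with $h+1$ colors. A path gets distinct colors with probability $\varpi\ge e^{-h-1}$, and dynamic programming sums over such paths in time $2^h\mathrm{poly}(n)$. Average over $\lceil n^3\varpi^{-2}\rceil$ colorings and divide by $\varpi$. By Hoeffding's inequality and a union bound, every path receives a weight within $1/n$ of one, except with exponentially small probability.

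It therefore suffices to analyze $B_{ik}=N^{1-h}q^{-h}\sum_\gamma w_\gamma Y_\gamma$ for deterministic weights with $|w_\gamma-1|\le n^{-1/2}$ and independent matrices $Y_e$ satisfying
$$\|Y_e\|\le1,\quad \mathbb EY_e=qH,\quad \|\mathbb EY_eY_e^\top\|,\ \|\mathbb EY_e^\top Y_e\|\le\bar q:=\min\{1,(1+1/n)q\}.\tag{2}$$
We do so below. The degree of the polynomial running time depends on $\varepsilon$.

## 4 Proofs

### 4.1 Preliminaries and Useful Inequalities

For a block $x$, define
$$L_{ab}=e^{x_{ab}/\sigma^2-1/(2\sigma^2)},\qquad L_g=\prod_aL_{a,g(a)},\qquad \bar L=\frac1{d!}\sum_gL_g,\qquad \hat\nu_x(\rho)=\sum_g\nu_x(g)\rho(g).$$
In single-block calculations, $\mathbb E$ refers to $x=X_\circ$ and $\mathbb E_0$ to $x=\sigma W$. The density of $g+\sigma W$ with respect to $\sigma W$ is $L_g$.

**Lemma 1.** *(i) The matrix $\hat\nu=\hat\nu_{X_\circ}(\rho)$ satisfies $\mathbb E\hat\nu=\mathbb E\hat\nu\hat\nu^\top=\mathbb E\hat\nu^\top\hat\nu=\theta_\rho I$. In particular $\theta_\rho\ge0$, the standard representation has $\theta_\rho=\theta$, $\mathbb E\,\mathrm{fix}(\pi)=1+(d-1)\theta$, and (2) holds.*

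*(ii) $\theta\ge1/(1+\sigma^2(d-1))$.*

*(iii) For $s\in(0,1]$ and $u>0$,*
$$\mathbb P(\mathrm{fix}(\pi)=k)^{1+s}\le(eu/d)^{sk}\exp\big(du^{-s}e^{s(1+s)/(2\sigma^2)}\big).$$

*Proof.* (i) The law of $X_\circ$ is invariant under conjugation, so all three means are scalar by Schur's lemma. Let $g$ be uniform and $X'=gX_\circ$. Then $\rho(g)\hat\nu=\hat\nu_{X'}(\rho)=\mathbb E[\rho(g)\mid X']$. Hence $\mathbb E\|\hat\nu\|_F^2=\mathbb E\langle\rho(g)\hat\nu,\rho(g)\rangle=\mathbb E\operatorname{tr}\hat\nu$, and the scalars agree.

(ii) We have $\mathbb E\langle HX'H,M(X')\rangle=d-1$ and $\mathbb E\|HX'H\|_F^2=d-1+\sigma^2(d-1)^2$. Apply Cauchy–Schwarz.

(iii) Let $Q_k=\frac1{d!}\sum_{\mathrm{fix}(g)=k}L_g$. The off-diagonal $L_{ab}$ have mean one. So the mean of $Q_k$ given the diagonal is at most
$$\frac1{(d)_k}\sum_{|T|=k}\prod_{a\in T}L_{aa}\le(eu/d)^k\prod_a(1+L_{aa}/u).$$
Use Jensen's inequality, $(1+y)^s\le1+y^s$, and $\mathbb EL_{aa}^s=e^{s(1+s)/(2\sigma^2)}$. They show that $\mathbb EQ_k^s$ is at most the right side of (iii). Also $Q_k\le\bar L$, and $\mathbb E\bar L^{-1}=\mathbb E_0[L_I/\bar L]=1$ by symmetry. Hölder's inequality now gives
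$$\mathbb P(\mathrm{fix}(\pi)=k)=\mathbb E[Q_k/\bar L]\le\mathbb E(Q_k/\bar L)^{s/(1+s)}\le(\mathbb EQ_k^s)^{1/(1+s)}.\qquad\square$$

We use two published results on characters.

* **Larsen–Shalev [14, Theorem 1.3].** Fix $\gamma>0$. For all large $d$, all irreducible $\rho$ and all $g$, we have $|\chi_\rho(g)|\le d_\rho^{\,1-\delta+\gamma}$, where $\delta=\log(d/\max\{\mathrm{fix}(g),1\})/(2\log d)$.
* **Liebeck–Shalev [16, Theorem 1.1 and Proposition 2.5].** We have $\sum_\rho d_\rho^{-1}=O(1)$. For fixed $k$, the sum over partitions whose first row and first column both have length at most $d-k$ is $O(d^{-k})$.

### 4.2 Proof of Proposition 1

Put $\mu=1/\sigma$, $L=L_{11}$ and $w=\mathbb P(\pi(1)=1)=(1+(d-1)\theta)/d$. Draw $g$ from the posterior of the minor on $\{2,\dots,d\}$, and let
$$T=\sum_{a\ge2}L_{a1}L_{1,g(a)}/L_{a,g(a)}.$$
Each permutation that moves $1$ arises from exactly one pair $(g,a)$, by replacing $a\mapsto g(a)$ with $a\mapsto1\mapsto g(a)$. Hence $w=\mathbb E\big[L/(L+\mathbb E[T\mid X_\circ])\big]$.

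The law of $T$ does not depend on which permutation is planted in the minor. If that permutation is uniform, it has the same joint law with the minor as $g$ does. So $T$ is distributed as a sum of $d-1$ independent copies of a mean-one variable $\zeta$, where $\log\zeta\sim\mathcal N(-3\mu^2/2,3\mu^2)$. Both $T$ and $\mathbb E[T\mid X_\circ]$ are independent of $L$. Two applications of Jensen's inequality give
$$\mathbb E\frac L{L+d-1}\le w\le\mathbb E\frac L{L+T}.\tag{3}$$

(a) By passing to subsequences, it suffices to treat three cases.

*$d$ fixed and $\sigma\to\infty$.* As a function of $y=x/\sigma^2$, $M$ is smooth and Lipschitz. It vanishes at $0$ and has derivative $y\mapsto HyH/(d-1)$ there. So $\sigma M(X_\circ)\to HWH/(d-1)$ in $L^2$, and $\sigma^2\theta\to1/(d-1)$.

*$d,\sigma\to\infty$.* Lemma 1(ii) gives the lower bound. For the upper bound let $R=(L+T)/d$, and write $1/R=1-(R-1)+(R-1)^2/R$. We have $\mathbb EL(R-1)\ge0$, $\|R-1\|_{L^4}=O(\mu/\sqrt d)$, and $\|1/R\|_{L^4}=O(1)$ by Jensen's inequality. Then (3) and Hölder's inequality give $dw\le e^{\mu^2}+O(\mu^2/d)$.

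*$d\to\infty$ and $\sigma$ bounded.* It suffices to show $dw\sim e^{\mu^2}=\mathbb EL$. The size-biased versions of $L$ and $\zeta$ have Gaussian logarithms with mean $3\mu^2/2\le(1-3\varepsilon/2)\log d$ and variance $O(\log d)$. Both are thus below $d^{1-\varepsilon}$ with probability tending to one.

For $L$, this shows that the left side of (3) is $(1-o(1))e^{\mu^2}/d$. For $\zeta$, it gives $\mathbb E\min(\zeta,d^{1-\varepsilon})\to1$. Chernoff's bound then yields $\mathbb P(T\le(1-\delta)d)\le e^{-c_\delta d^\varepsilon}$ for each $\delta>0$. Since $\mathbb E(d/T)^2\le4\mathbb E\zeta^{-2}\le4d^6$, we obtain $dw\le e^{\mu^2}\mathbb E[d/T]\le(1+o(1))e^{\mu^2}$.

(b) Let $\alpha=(2-\beta)^2/(8\beta)\le1/3$. By (3), $w\ge\frac12\mathbb P(L\ge d)=d^{-\alpha+o(1)}$. Lemma 1(iii) with $s=(2-\beta)/(2\beta)$ and $u=d/e^2$ gives
$$\mathbb P(\mathrm{fix}(\pi)=k)^{1+s}\le\exp(-sk+d^{1-\alpha+o(1)}).$$
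Hence $dw=\mathbb E\,\mathrm{fix}(\pi)\le d^{1-\alpha+o(1)}$. $\square$

### 4.3 Proof of Proposition 2

Fix one run of steps 1–3 and put $\kappa=Nq$. For large $n$ we have $\kappa\ge1+\varepsilon/2$, so $\kappa^h\ge N$. The next two lemmas are proved in Section 4.7. The *cycle rank* of a graph is its number of edges, minus its number of vertices, plus its number of components.

**Lemma 2.** *Assume (2). Let $\Omega$ be a product of matrices $Y_e$, $Y_e^\top$ and deterministic contractions that involves $f$ distinct edges. Then $\|\mathbb E\Omega\|\le\bar q^{\,f}$.*

**Lemma 3.** *Fix $k$. There is $\Lambda=(\log n)^{O(1)}$ such that at most $N^{u}\Lambda^{t+1}$ $k$-tuples of paths of length $h$ in $\mathcal C$ have a union with $u$ vertices and cycle rank $t$.*

A product of entries of several matrix products is an entry of one longer product, with contractions $e_be_a^\top$ inserted. Hence Lemma 2 bounds all mixed moments below by $\bar q^{\,f}=(1+o(1))q^f$. It bounds mixed central moments by a constant times $q^f$. Consider tuples whose union has $f$ edges, cycle rank $t$ and at most $r$ components. By Lemma 3, their total contribution is at most
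$$CN^{r-t}\kappa^f\Lambda^{t+1}.\tag{4}$$

**Step 1: the average of $B$.** Let
$$\bar B=N^{-2}\sum_{i,k}B_{ik}=N^{-1}\kappa^{-h}\sum_\gamma w_\gamma Y_\gamma.$$
Then $\mathbb E\bar B=(1+o(1))H$. In the $2r$th central moment of an entry, a tuple contributes only if each path shares an edge with another. Its union then has at most $r$ components and $2rh$ edges. By (4), the moment is at most $n^{-r+o(1)}$.

**Step 2: column norms.** Let
$$s_b=N^{-2}\sum_{i,k}\|B_{ik}e_b\|^2=\kappa^{-2h}\sum_{(\gamma,\gamma')}w_\gamma w_{\gamma'}\,e_b^\top Y_\gamma^\top Y_{\gamma'}e_b,$$
where $\gamma,\gamma'$ have the same start and the same end. We split $\mathbb Es_b$ by cycle rank.

* Rank zero means $\gamma=\gamma'$. These pairs contribute at most $(1+o(1))N\kappa^{-h}$.
* At rank one, the paths share their first $u$ and last $u'$ edges and are disjoint in between. These pairs contribute at most $(1+o(1))\sum_{u,u'\ge0}\kappa^{-u-u'}$.
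* Higher ranks contribute $o(1)$, by (4).

Thus, for large $n$ and any $d$,
$$\mathbb Es_b\le C_1-1.\tag{5}$$

The $2r$th central moment of $s_b$ involves $2r$ pairs, whose union again has at most $r$ components. Add the pairs one at a time. If a pair does not raise the cycle rank, the cycle space is unchanged. The symmetric difference of $\gamma$ and $\gamma'$ lies in that space, so it was already present, and the pair adds at most $h$ edges. Therefore $f\le4rh-h(2r-t)_+$. By (4) and $\kappa^h\ge N$, the moment is at most
$$Ch\sum_{t\ge0}N^{r-\max(t,2r)}\Lambda^{t+1}=n^{-r+o(1)}.$$
Take $r$ to be a large constant and use $d\le n^{O(1)}$. With probability at least $1-n^{-11}$,
$$\max_{a,b}|\bar B(a,b)-H(a,b)|\le0.01,\qquad \max_bs_b\le C_1 .$$
Condition on the matrices $B_{ik}$ and assume these bounds.

**Step 3: the clusters.** Let $R_k=N^{-1}\sum_i\tilde B_{ik}$, and let $r_a$ list the $a$th rows of the $R_k$. Truncation changes each entry of $\bar B$ by at most $C_1/(100C_1)=0.01$. For $a\ne b$ it follows that
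$$\|r_a-r_b\|_*\ge N^{-1}\sum_k\big(R_k(a,a)-R_k(b,a)\big)\ge0.96 .$$
For $j\in G$,
$$T_{jk}-R_k=\frac1{Np}\sum_i(A_{ji}-p)\tilde B_{ik}+\frac\sigma{Np}\sum_iA_{ji}W_{ji}\tilde B_{ik}.$$
The columns of $\tilde B_{ik}$ are bounded. Apply Bernstein's maximal inequality to the first sum. Given $A$, the entries of the second term are Gaussian with variance at most $C\sigma^2\sum_iA_{ji}/(Np)^2$. Hence
$$\mathbb E\max_a\|t_{ja}-r_a\|_*\le C\sqrt{\frac{(1+\sigma^2)\log d}{np}}+\frac{C\log d}{np}\le C\sqrt{\frac{\log d}{\mathcal I}}\to0 .$$
Call $j$ *good* if $\max_a\|t_{ja}-r_a\|_*\le0.05$. These events are conditionally independent. By the inequalities of Markov and Hoeffding, all but $o(n)$ views of $G$ are good with probability $1-e^{-c\sqrt n}$.

**Step 4: the anchor.** Every good view now qualifies as an anchor, and every qualifying $j_0$ is within $0.1$ of a good view. So some permutation $\tau$ satisfies $\|t_{j_0,\tau(a)}-r_a\|_*\le0.15$ for all $a$. For good $j$, the matching $\tau$ costs at most $0.2$, and any other matching costs at least $0.76$. All good views therefore receive the same matrix. They form a $1-o(1)$ fraction of $G_1$ in each of the $m-1$ runs, so the final alignment is correct. $\square$

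### 4.4 Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** With probability at least $1-n^{-9}$, all $n$ initializations succeed, with global permutations $Q_j$. In that case $\hat Z_j=Q_1$ whenever $\bar Z_j=Q_j$.

Fix $j$ and condition on a successful $\tilde Z^{(j)}$. It is independent of the blocks at $j$, and we may take $Q_j=I$. Let $N_+$ and $N_-$ count the observed neighbors of $j$ with correct and incorrect estimates.

Suppose $R\in\Pi_d$ moves $k$ points. Given $A$, the score of $I$ minus that of $R$ is Gaussian. Its mean is at least $k(N_+-N_-)$, and its variance is $2k\sigma^2(N_++N_-)$. Chernoff's bound with parameter $1/(2\sigma^2)$ shows that it is nonpositive with probability at most $e^{-k(N_+-3N_-)/(4\sigma^2)}$.

Put $y=de^{-(N_+-3N_-)/(4\sigma^2)}$. For any $0<s\le1/(2\sigma^2)$, the conditional error probability is at most
$$\min\Big\{1,\sum_{k\ge2}y^k\Big\}\le4\min\{1,y^2\}\le4d^2e^{-s(N_+-3N_-)}.$$
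Its expectation is at most
$$4d^2\exp\big(-(n-1-\eta n)p(1-e^{-s})+\eta np(e^{3s}-1)\big).$$
Choose $s=\min\{1/(2\sigma^2),\frac16\log(1/\eta)\}$. Then
$$e^{3s}-1\le3\eta^{-1/2}(1-e^{-s}),\qquad np(1-e^{-s})\ge(1-\eta^{1/6})\mathcal I .$$
Since $\log d=o(\mathcal I)$, the bound is $e^{-(1-o(1))\mathcal I}$. Averaging over $j$ completes the proof. $\square$

**Proof of Proposition 3.** (a) Set $Z_j^*=I$ for $j>n/4$. Draw the others independently and uniformly from $\{I,\tau\}$, where $\tau$ is a transposition. Normalize any estimator so that its most frequent value on $j>n/4$ is $I$. Then
$$\ell\ge n^{-1}\#\{j\le n/4:\hat Z_j\ne Z_j^*\}.$$
This is clear if $\ell\ge1/4$, and otherwise the optimal global permutation is $I$.

Reveal all labels except $Z_j^*$, and let $N_j$ be the degree of $j$. For any $\delta>0$, the Bayes error for $Z_j^*$ is
$$\mathbb P\big(\mathcal N(0,1)>\sqrt{N_j}/\sigma\big)\ge c_\delta\,\mathbb Ee^{-(1+\delta)N_j/(2\sigma^2)}\ge c_\delta\big(1-(1+\delta)\mathcal I/n\big)^n .$$
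The claim follows because $\delta$ is arbitrary.

(b) Take $Z_j^*=I$. The estimator maximizes
$$p\sum_{j<k}\langle Z_j,Z_k\rangle+\sum_{j<k}(A_{jk}-p)\langle Z_j,Z_k\rangle+\sigma\sum_{j<k}A_{jk}\langle W_{jk},Z_jZ_k^\top\rangle .$$
The first term is a constant minus $\frac p4\|ZZ^\top-Z^*Z^{*\top}\|_F^2$. We may assume $np\ge1$. As in [9], Grothendieck's inequality bounds the second term in absolute value by $Cd\max_{x,y\in\{\pm1\}^n}\sum_{j<k}(A_{jk}-p)x_jy_k$. This has mean at most $Cdn\sqrt{np}$ by Bernstein's inequality. A Gaussian union bound over $(d!)^n$ candidates bounds the expected supremum of the absolute third term by $C\sigma dn\sqrt{np\log d}$. Compare the objective at $\check Z$ and at $Z^*$, and divide by $pn^2d$. $\square$

### 4.5 Proof of Theorem 4

Put $y_\rho=d_\rho^{-1/2}\|\frac1{d!}\sum_gL_g\rho(g)\|_F$, so that $y_\rho\le\bar L$. By Lemma 1(i) and a change of measure,
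$$\theta_\rho=\mathbb E_0[y_\rho^2/\bar L]\le\mathbb E_0y_\rho.\tag{6}$$

Let $\rho$ have level $k$. The action on ordered $j$-tuples of distinct points has character $(\mathrm{fix})_j$. By Young's rule, the multiplicity $m_j$ of $\rho$ in this action counts standard tableaux of shape $\lambda$ with $1,\dots,d-j$ in the first row. Let $f$ count standard tableaux of $\lambda$ with its first row removed. Then
$$m_j\le\min\Big\{d_\rho,\binom jkf\Big\},\qquad m_k\ge1,\qquad d_\rho\le d^k,\qquad d_\rho\ge\binom{d-k}kf\ \text{ if }k\le d/2.\tag{7}$$
The last bound counts tableaux with $1,\dots,k$ in the first row.

#### 4.5.1 Case 1: $\sigma\ge100$

Since $\mathbb E_0L_gL_{g'}=(1+v)^{\mathrm{fix}(g^\top g')}$ and $(1+v)^{\mathrm{fix}}=\sum_jv^j(\mathrm{fix})_j/j!$, we have
$$\mathbb E_0y_\rho^2=\sum_{j\ge k}\frac{v^j\,m_j}{j!\,d_\rho},\qquad \mathbb E_0\bar L^2\le e^v .$$
By (7), the first sum is at most $e^vv^k/(d-k)_k$ if $k\le d/3$, and it is always at most $e^vv^k/k!$. In either range it is at most $e^v(3ev/d)^k$. Lemma 1(ii) gives $\theta\ge1/(\sigma^2d)$, so $\mathbb E_0y_\rho^2\le(10\theta)^k$.

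Take $\theta_0\le10^{-3}$. For $k\ge3$, (6) gives $\theta_\rho\le(10\theta)^{k/2}\le\theta^{k/3}$. For $k=2$, split (6) according to whether $\bar L>200\theta$, and use Chebyshev's inequality:
$$\theta_\rho\le\frac{(10\theta)^2}{200\theta}+200\theta\,\mathbb P_0(\bar L\le\tfrac12)\le\frac\theta2+800\theta(e^v-1)\le\theta .$$
For $k=1$ we have $\theta_\rho=\theta$. Since $d_\rho\le d^k$, any $a\le1/3$ works.

#### 4.5.2 Case 2: $\sigma<100$

Now $\theta\ge10^{-4}/d$. By decreasing $\theta_0$, we may assume that $d$ is as large as we wish. Let $s=\varepsilon/4$ and $c_0=\varepsilon^2/32$. The hypothesis on $\sigma$ gives $e^{s(1+s)/(2\sigma^2)}\le d^{s(1-\varepsilon/4)}$. Lemma 1(iii) with $u=d^{1-\varepsilon/8}$ then yields
$$\mathbb P(\mathrm{fix}(\pi)=j)\le d^{-c_0j/2}\qquad\text{for }j\ge d^{1-c_0}.\tag{8}$$

**Large dimension.** We split $\theta_\rho=\mathbb E\chi_\rho(\pi)/d_\rho$ according to $j=\mathrm{fix}(\pi)$.

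* If $j\le d^{1-c_0}$, Larsen–Shalev gives $|\chi_\rho(\pi)|/d_\rho\le d_\rho^{-c_0/3}$.
* If $d^j\le d_\rho^{1/2}$, then $j\le d/4$ because $d_\rho^2\le d!$. The restriction of $\rho$ to $\Pi_{d-j}$ has at most $d^j$ irreducible constituents $\rho'$, and $\pi$ has no fixed point there. Larsen–Shalev and Hölder's inequality give $|\chi_\rho(\pi)|\le\sum d_{\rho'}^{2/3}\le d_\rho^{2/3}d^{j/3}\le d_\rho^{5/6}$.
* By (8), the remaining values of $j$ have total probability at most $2d_\rho^{-c_0/4}$.

Hence $\theta_\rho\le4d_\rho^{-c_0/4}$. Put $a=c_0/16$. If $d_\rho\ge d^{1/a}$, then $\theta\ge d^{-2}$ gives
$$\theta_\rho\le d_\rho^{-c_0/8}\le\theta^{a\log d_\rho/\log d}.$$

It remains to prove $\theta_\rho\le\theta$ when $d_\rho<d^{1/a}$. By Liebeck–Shalev, either $\rho$ or $\rho\otimes\mathrm{sgn}$ then has level $k$ bounded by a constant.

**Bounded level.** Level one is immediate, so let $k\ge2$. All $\theta_{\rho'}$ are nonnegative and $m_k\ge1$. Therefore (8) gives
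$$d_\rho\theta_\rho\le\mathbb E(\mathrm{fix}(\pi))_k\le d^{k-1-c_0}\,\mathbb E\,\mathrm{fix}(\pi)+d^k\,\mathbb P(\mathrm{fix}(\pi)>d^{1-c_0})\le Cd^{k-c_0}\theta .$$
By (7), $d_\rho\ge cd^k$. So $\theta_\rho\le Cd^{-c_0}\theta\le\theta$.

**Sign twists.** Suppose $\rho\otimes\mathrm{sgn}$ has bounded level $k\ge0$. Let $P_k$ be the action on $k$-tuples. Then $y_\rho$ is at most the Frobenius norm of $\frac1{d!}\sum_gL_g\,\mathrm{sgn}(g)P_k(g)$. This matrix has at most $d^{2k}$ entries. Each is $\pm1/d!$ times a product of $k$ entries $L_{ab}$ times the determinant of the complementary minor.

A row of $(L_{ab})$ has expected Euclidean norm at most $(d\,\mathbb E_0L_{11}^{1+s})^{1/(1+s)}\le d^{1-c_0}$. Hadamard's inequality, independence of the rows, and (6) give
$$\theta_\rho\le d^{2k}d^{(1-c_0)d}/d!\le d^{2k}(ed^{-c_0})^d\le\theta.\qquad\square$$

### 4.6 Proofs of Theorem 3 and Theorem 1

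#### 4.6.1 Proof Sketch

The main argument needs a small observation probability. We give it in a more general model, and then reduce large $p$ to that model.

Fix a loopless multigraph on $[n]$ with degrees at most $\Delta$ and edge multiplicities at most $m$. Each edge $e=(j,k)$ carries its own block $\tilde X_e=Z_j^*Z_k^{*\top}+\sigma W_e$. The block is revealed if an independent $A_e\sim\mathrm{Bernoulli}(r)$ equals one. Assume the hypotheses of Theorem 4, and
$$\frac m\Delta\le\frac2{\varepsilon n},\qquad \kappa':=\frac{\Delta r\theta}{1-r}\le1-\frac\varepsilon2.\tag{9}$$
Steps 1–3 give a constant $c_1>0$ with the following property. If $\max(d,D')\le n^{c_1}$ and $F$ is a sum of square-integrable functions of the observations on at most $D'$ edges each, then
$$(\mathbb E\langle F,\Xi\rangle)^2\le\frac Cn(d-1)\,\mathbb E\|F\|_F^2.\tag{10}$$

#### 4.6.2 Step 1. Expansion in the Missingness Pattern

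For edge sets $T$ and $S$, define
$$\mu_T=\mathbb E[\Xi\mid\tilde X_e,\ e\in T],\qquad V_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mu_T,\qquad U=\sum_{|S|\le D'}V_S\prod_{e\in S}\frac{A_e-r}{1-r}.$$
Möbius inversion gives $\sum_{S\subseteq T}V_S=\mu_T$. Write $A_T=\prod_{e\in T}A_e$. Expanding in the masks, $F$ is a sum of terms $A_TF_T$, where $|T|\le D'$ and $F_T$ depends only on the blocks in $T$. Since
$$\mathbb E\Big[A_T\prod_{e\in S}\frac{A_e-r}{1-r}\Big]=r^{|T|}\,\mathbb I\{S\subseteq T\},$$
we get $\mathbb E\langle A_TF_T,U\rangle=r^{|T|}\mathbb E\langle F_T,\mu_T\rangle=\mathbb E\langle A_TF_T,\Xi\rangle$. The summands of $U$ are orthogonal. Cauchy–Schwarz therefore gives
$$(\mathbb E\langle F,\Xi\rangle)^2\le\mathbb E\|F\|_F^2\sum_{|S|\le D'}\Big(\frac r{1-r}\Big)^{|S|}\mathbb E\|V_S\|_F^2.\tag{11}$$

#### 4.6.3 Step 2. Bounding Each Term

Uniformity of the labels has three consequences. First, $\mu_T=0$ unless $T$ connects $1$ and $2$. Second, other components of $T$ do not affect $\mu_T$. Third, an edge ending at a leaf outside $\{1,2\}$ can be deleted without changing $\mu_T$, because its block is independent of the other labels and blocks.

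So $V_S=0$ unless $S$ is connected, contains $1$ and $2$, and has no other leaves. Fix such an $S$. Call $1$, $2$ and all vertices of degree at least three *branch vertices*. They cut $S$ into $K$ *chains*, possibly closed, of lengths $h_1,\dots,h_K$. By repeated leaf deletion, $\mu_T$ depends only on the set $\mathcal J$ of chains entirely contained in $T$. Consequently
$$V_S=\sum_{\mathcal J\subseteq[K]}(-1)^{K-|\mathcal J|}\mu_{\mathcal J}.$$

**The likelihood of a chain.** Let chain $i$ run from $j_i$ to $k_i$ with blocks $x_1,\dots,x_{h_i}$. Define
$$\phi_i=d!\,\nu_{x_1}*\cdots*\nu_{x_{h_i}}-1,\qquad \eta_i=\max_g|\phi_i(g)| .$$
After its interior labels are integrated out, the chain has likelihood proportional to $1+\phi_i(Z_{j_i}Z_{k_i}^\top)$.

Given the branch labels, different chains are independent. Multiply the last block of a chain on the right by an independent uniform permutation. This leaves $\eta_i$ unchanged, and it turns the blocks into independent copies of $gX_\circ$ with $g$ uniform. Hence the $\eta_i$ are independent, and we may compute their laws using such copies.

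Fourier inversion gives $\eta_i\le\sum_{\rho\ne1}d_\rho^{3/2}\|\hat\nu_{x_1}(\rho)\cdots\hat\nu_{x_{h_i}}(\rho)\|_F$. By Lemma 1(i) and Minkowski's inequality,
$$\|\eta_i\|_{L^2}\le\sum_{\rho\ne1}d_\rho^2\,\theta_\rho^{h_i/2}.$$
Put $y=\theta^{h_i/2}$. If $y\le d^{-3/a}$, Theorem 4 gives $\theta_\rho^{h_i/2}\le y\,d^{3/a}d_\rho^{-3}$. The sum is then at most $Cd^{3/a}y$ by Liebeck–Shalev. If $y>d^{-3/a}$, then $1\le d^{3/a}y$. In both cases,
$$\mathbb E\min(1,\eta_i)^2\le Cd^{6/a}\theta^{h_i}.\tag{12}$$

**Combining the chains.** Fix the data. Let $\mathrm{Av}$ denote the average over uniform branch labels, and define
$$\Phi(z)=\frac{\mathrm{Av}\big[(Z_1Z_2^\top-J/d)\prod_i\big(1+z_i\phi_i(Z_{j_i}Z_{k_i}^\top)\big)\big]}{\mathrm{Av}\big[\prod_i\big(1+z_i\phi_i(Z_{j_i}Z_{k_i}^\top)\big)\big]}.$$
Then $V_S$ is the mixed difference of $\Phi$ over $\{0,1\}^K$.

Call chain $i$ *light* if $\eta_i\le1/(8K)$, and *heavy* otherwise. Fixing $z_i\in\{0,1\}$ on the heavy chains only replaces $\mathrm{Av}$ by another probability measure. On the light chains allow complex $z_i$ with $|z_i|\le R_i:=1/(4K\eta_i)$, and note that $R_i\ge2$. The product over light chains is within $e^{1/4}-1<1/3$ of one. So $\Phi$ is holomorphic on this polydisc, with $\|\Phi\|_F\le2\sqrt{d-1}$.

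By Schwarz's lemma, taking the difference in a light coordinate multiplies the supremum bound by at most $2/R_i=8K\eta_i$. A heavy coordinate multiplies it by at most $2$. Both factors are at most $16K\min(1,\eta_i)$. Independence and (12) now give
$$\mathbb E\|V_S\|_F^2\le4(d-1)\,(CK^2d^{6/a})^K\,\theta^{|S|}.\tag{13}$$

#### 4.6.4 Step 3. Summing over Subgraphs

Let $S$ have cycle rank $t$ and $b$ branch vertices besides $1$ and $2$. Then $K=b+t+1$, and counting degrees gives $2K\ge3b+2$. So $b\le2t$ and $K\le3t+1$. Also $K\le D'$. There are at most $m\Delta^{l-1}$ chains of length $l$ with prescribed endpoints.

If $t=0$, then $S$ is a path and $V_S$ is the product of the matrices $M(\tilde X_e)$ along it. Thus $\mathbb E\|V_S\|_F^2=(d-1)\theta^{|S|}$. These terms contribute at most $(d-1)(m/\Delta)\sum_l\kappa'^{\,l}\le C(d-1)/n$ to the sum in (11).

For $t\ge1$, choose the branch vertices, then the endpoints of the chains, and then the chains. By (9) and (13), the contribution of a given pair $(t,b)$ is at most
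$$4(d-1)\,n^b(b+2)^{2K}\Big(CK^2d^{6/a}\frac m\Delta\sum_{l\ge1}\kappa'^{\,l}\Big)^K\le4(d-1)\,n^{-1-t}\,\Gamma^{3t+1},$$
where $\Gamma=CD'^4d^{6/a}$. For small $c_1$ and large $n$, we have $\Gamma\le n^{1/4}$. The total over $t\ge1$ and $b\le2t$ is then at most
$$\frac{4(d-1)}n\sum_{t\ge1}(2t+1)n^{-(t-1)/4}\le\frac{C(d-1)}n .$$
This proves (10).

#### 4.6.5 Step 4. Returning to the Original Model

We prove Theorem 3(a) with $c=\min(c_1,1)/5$. Since $np\ge C$ and $np\theta<1$, we may assume that $n$ is large and $\theta\le\theta_0$.

If $p\le\varepsilon/2$, apply (10) to the complete graph with $m=1$, $\Delta=n$, $r=p$ and $D'=D^2$.

Now let $p>\varepsilon/2$. Then $\theta\le2/(\varepsilon n)$, so Lemma 1(ii) gives $\sigma^2\ge n^{3/4}$. Put $\delta=\varepsilon/10$. Except with probability $e^{-\Omega(n)}$, all degrees of $A$ are at most $(1+\delta)np$. By Cauchy–Schwarz, the exceptional event contributes $e^{-\Omega(n)}$ to the correlation. It therefore suffices to prove (10) conditionally on each $A$ that satisfies the degree bound.

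**Splitting the blocks.** Let $\tau=\lceil n^c\rceil$. Replace each edge of $A$ by $m=\lceil(1+\delta)\tau/\delta\rceil$ parallel edges with noise variance $\tau\sigma^2$. Take $r=\delta$ and $\Delta=(1+\delta)npm$. By Proposition 1(a), the overlap of the new blocks is $(1+o(1))\theta/\tau$. Hence
$$\kappa'\le(1+o(1))\frac{(1+\delta)^2}{1-\delta}(1-\varepsilon)\le1-\frac\varepsilon2,$$
and (9) holds.

**Simulating the original data.** Let $P_g$ be the law of $g+\sigma W$. If at least $\tau$ copies of an edge are revealed, average the first $\tau$. The result has exactly the law $P_g$, with $g=Z_j^*Z_k^{*\top}$. Otherwise, which happens with probability $\xi\le e^{-\Omega(n^c)}$, output an independent sample from the law $Q$ proportional to $\min_gP_g$. The mass of this minimum is
$$\mathbb E_0\min_gL_g\ge\mathbb E\exp\big(-\sqrt d\,\|W\|_F/\sigma-d/(2\sigma^2)\big)\ge\exp\big(-d^{3/2}/\sigma-d/(2\sigma^2)\big)\ge\tfrac12 .$$
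So $Q\le2P_g$ for every $g$.

Given the labels, each simulated block has density in $[1-\xi,1+\xi]$ with respect to its true law. The joint law of labels and simulated data therefore has density within $n^{-2}$ of one. Passing between the two laws changes $\mathbb E\|F\|_F^2$ by a factor of at most two. It changes $\mathbb E\langle F,\Xi\rangle$ by at most $n^{-2}((d-1)\mathbb E\|F\|_F^2)^{1/2}$.

Given the auxiliary samples from $Q$, any $F\in\mathcal F_D$ of the simulated data is a sum of functions of at most $D^2m\le n^{c_1}$ edges. Apply (10) and average over those samples. This proves Theorem 3(a).

For Theorem 3(b), take $F=B_{12}$ with $\mathcal C=[n]$ and exact computation, so that $F\in\mathcal F_{h+1}$. By equivariance, $\mathbb E\langle F,\Xi\rangle=(1-o(1))(d-1)$. By (5) and exchangeability of the views, $\mathbb E\|F\|_F^2\le C_1d$. Hence $\mathrm{Corr}_{h+1}^2\ge1/(3C_1)$. $\square$

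#### 4.6.6 Proof of Theorem 1

Part (b) follows from Theorem 3(a). For part (a), we verify that $\mathcal I/\log d\to\infty$ and apply Theorem 2. Along a subsequence on which $\sigma$ is bounded, $\mathcal I\gtrsim np\gg\log d$. Along one on which $\sigma\to\infty$, Proposition 1(a) gives $\mathcal I\sim np\theta d/2\ge d/2$. $\square$

### 4.7 Helper Lemmas and Proofs

**Proof of Lemma 2.** The argument is in the spirit of Buchholz's bound for matrix words [3]. Regard each factor as a multiplication operator on the space of square-integrable $\mathbb R^d$-valued functions of $(Y_e)_e$. Then $\mathbb E\Omega$ is the compression of their product to the constant functions.

Let $E_e$ be the projection that integrates out $Y_e$. It fixes constants and commutes with every factor not involving $e$. We may therefore insert $E_e$ just before the first occurrence of $e$ and just after the last. Let $Y$ stand for $Y_e$ or $Y_e^\top$. By (2),
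$$\|E_eYE_e\|\le\bar q,\qquad\|YE_e\|^2\le\|\mathbb EY^\top Y\|\le\bar q,\qquad\|E_eY\|^2\le\|\mathbb EYY^\top\|\le\bar q .$$
All remaining factors are contractions. So each distinct edge contributes a factor of at most $\bar q$. $\square$

**Proof of Lemma 3.** In the union, mark the at most $2k$ endpoints and the $b$ vertices of degree at least three. The marked vertices cut the union into $K$ chains, where $K\le2k+b+t$ and $3b\le2K$. Thus $K\le6k+3t$. Also $K\le kh$.

Each path is a sequence of distinct oriented chains. Up to labeling its vertices, the tuple is determined by the endpoints and lengths of the chains, together with these $k$ sequences. There are at most $(Ch)^{C(t+1)}$ such descriptions, with $C$ depending on $k$. Each has at most $N^u$ labelings. $\square$
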